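# A SHORT PROOF OF THE VAPNIK–CHERVONENKIS CRITERION FOR THE UNIFORM CONVERGENCE OF RELATIVE FREQUENCIES

Claude

*Autonomous unpublished manuscript*

## Introduction

In independent trials with a common distribution, the law of large numbers brings the relative frequency of any one event close to its probability. It gives no such guarantee for all events of an infinite class $S$ at once, since the worst event may change with the sample. Vapnik and Chervonenkis [1, Theorem 4] found exactly when the guarantee survives. Under the measurability assumptions recalled below, the convergence is uniform over $S$ if and only if the expected logarithm of the number of subsamples that $S$ cuts out of a sample of size $l$ is $o(l)$.

This paper gives a short proof of that criterion under the same assumptions. We first obtain the distribution-free estimate of [1, Theorem 2], with better constants. We then prove the criterion, together with the supplement contained in its original proof: when the condition fails, the largest error exceeds a positive constant with probability tending to one.

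The difficult half is necessity. In [1] it rests on the lemma now named after Sauer and Shelah, which supplies a large *shattered* subsample, that is, one from which $S$ cuts out every subset. The later proofs known to us either keep this lemma (cf. [2], [3]) or pass through Sudakov's inequality for Gaussian processes (cf. [4]). The shortest route we know has four steps:

1. Prove the Sauer–Shelah lemma.
2. Estimate the resulting sum of binomial coefficients.
3. Show that a shattered subsample makes $S$ correlate with random signs.
4. Remove the signs.

We replace the first three steps by one calculation. A subsample is chosen at random among those cut out by $S$, one element at a time, and the same random numbers generate the signs. At each step a single number determines both the entropy of the choice and its correlation with the sign. No shattered subsample has to be found, and no binomial coefficient appears. The existence of the entropy rate and the concentration of the logarithm of the index [1, Lemmas 3 and 4] are not needed. Neither is the dichotomy for the growth function [1, Theorem 1], which we do not reprove.

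Several ingredients are borrowed. The sufficiency argument and the removal of signs are standard symmetrization (cf. [4], [5], and [6] for the exponential form). The inequality in Lemma 2 is due to Barvinok and Samorodnitsky [7, Theorem 3.9], who derived it for approximate counting from Harper's isoperimetric theorem and a passage to Cartesian powers. Combining a coordinate-by-coordinate coupling with the chain rule for entropy is Marton's method [8]. Our contribution is the direct proof of Lemma 2 by such a coupling, and its use in place of the combinatorial part of the proof of necessity.

Throughout, $S$ is a nonempty class of measurable subsets of a probability space $(X,P)$, and $P_A=P(A)$. Let $x=(x_1,\dots,x_l)$ and $x'=(x'_1,\dots,x'_l)$ consist of $2l$ independent points with distribution $P$. Write $\nu_A$ and $\nu'_A$ for the relative frequencies of $A$ in $x$ and in $x'$, and put

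$$\pi^{(l)}=\sup_{A\in S}|\nu_A-P_A|,\qquad \rho^{(l)}=\sup_{A\in S}|\nu_A-\nu'_A|.$$

As in [1], these functions are assumed measurable for every $l$. *Uniform convergence* means that $\pi^{(l)}\to0$ in probability. Since $0\le\pi^{(l)}\le1$, this is equivalent to $\mathbf E\pi^{(l)}\to0$.

## 1. Sufficient Conditions Valid for Every Distribution

**1. Index and growth function.** An event $A$ marks the sample $x$ with a word of zeros and ones. Let

$$T(x)=\{(1_A(x_1),\dots,1_A(x_l)):A\in S\}\subseteq\{0,1\}^l$$

be the set of these words. The *index* is $\Delta^S(x)=|T(x)|$, and the *growth function* $m^S(l)$ is its largest value on samples of size $l$. We write $\Delta^S(x,x')$ for the index of the combined sample of size $2l$.

**2. Exchanges between the two samples.** Let $\mathbf E'$ denote integration over $x'$ with $x$ fixed. Statements involving $\mathbf E'$ are understood for almost every $x$, as in Fubini's theorem. The identity $\mathbf E'\nu'_A=P_A$ and the triangle inequality give

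$$\pi^{(l)}\le\mathbf E'\rho^{(l)},\qquad \mathbf E\rho^{(l)}\le2\,\mathbf E\pi^{(l)}.\tag{1}$$

For $\sigma\in\{-1,1\}^l$, exchange $x_i$ with $x'_i$ whenever $\sigma_i=-1$. This turns $\rho^{(l)}$ into

$$\rho_\sigma=\max_{A\in S}\Big|\frac1l\sum_{i=1}^l\sigma_i\big(1_A(x_i)-1_A(x'_i)\big)\Big|.$$

The exchange preserves the product measure. Hence *each $\rho_\sigma$ is measurable and has the same distribution as $\rho^{(l)}$.* The average over all $2^l$ sign vectors will be denoted by $\mathbf E_\sigma$.

**Lemma 1.** *For all $x,x'$ and all $\lambda>0$,*

$$\mathbf E_\sigma e^{\lambda l\rho_\sigma}\le2\Delta^S(x,x')\,e^{\lambda^2l/2}.$$

PROOF. The vectors $\pm(1_A(x_i)-1_A(x'_i))_{i\le l}$, $A\in S$, form a set $V\subseteq\{-1,0,1\}^l$ with at most $2\Delta^S(x,x')$ elements, and $l\rho_\sigma=\max_{v\in V}\sum_i\sigma_iv_i$. Bounding a maximum of exponentials by their sum and using $\cosh t\le e^{t^2/2}$, we get

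$$\mathbf E_\sigma e^{\lambda l\rho_\sigma}\le\sum_{v\in V}\prod_{i=1}^l\cosh(\lambda v_i)\le|V|\,e^{\lambda^2l/2}.\qquad\square$$

**3. The distribution-free estimate**

**Theorem 1.** *If $\pi^{(l)}$ and $\rho^{(l)}$ are measurable, then for every $\varepsilon>0$,*

$$\mathbf P(\pi^{(l)}>\varepsilon)\le2m^S(2l)\,e^{-\varepsilon^2l/2}.$$

**Corollary.** *If these functions are measurable and $m^S(l)\le l^n+1$ for all $l$, with $n$ fixed, then $\pi^{(l)}\to0$ with probability one.*

PROOF. By (1), Jensen's inequality and Lemma 1 with $\lambda=\varepsilon$,

$$\mathbf Ee^{\varepsilon l\pi^{(l)}}\le\mathbf Ee^{\varepsilon l\rho^{(l)}}=\mathbf E\,\mathbf E_\sigma e^{\varepsilon l\rho_\sigma}\le2m^S(2l)\,e^{\varepsilon^2l/2}.$$

Markov's inequality gives the theorem. Under the hypothesis of the corollary the bound is summable in $l$ for each $\varepsilon$, so the Borel–Cantelli lemma applies. $\square$

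These statements contain Theorems 2 and 3 of [1], where the bound is $4m^S(2l)e^{-\varepsilon^2l/8}$ and requires $l\ge2/\varepsilon^2$.

## 2. The Necessary and Sufficient Condition

**4. Main lemma.** Lemma 1 says that a small set of words correlates poorly with random signs. We need a converse. For nonempty $T\subseteq\{0,1\}^l$, put

$$r(T)=\mathbf E_\sigma\max_{a\in T}\frac1l\sum_{i=1}^l\sigma_ia_i.$$

With the convention $0\log_20=0$, let

$$h(t)=\begin{cases}-t\log_2t-(1-t)\log_2(1-t),&0\le t\le\frac12,\\[2pt] 1,&t\ge\frac12.\end{cases}$$

This function is continuous, nondecreasing and concave, and $h(0)=0$.

**Lemma 2** (cf. [7]). *For every nonempty $T\subseteq\{0,1\}^l$,*

$$\frac1l\log_2|T|\le h(r(T)).$$

PROOF. Let $u_1,\dots,u_l$ be independent and uniform on $[0,1)$. We use them to choose signs $\sigma_i$ and, letter by letter, a word $a\in T$. Among the words of $T$ beginning with $a_1,\dots,a_{i-1}$, let $p_i$ be the fraction whose next letter is $1$. Set

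$$a_i=\begin{cases}1,&u_i<p_i,\\0,&u_i\ge p_i,\end{cases}\qquad\qquad\sigma_i=\begin{cases}+1,&u_i<\frac12,\\-1,&u_i\ge\frac12.\end{cases}$$

The signs are independent and uniform. Step $i$ retains a fraction $w_i>0$ of the remaining words, equal to $p_i$ if $a_i=1$ and to $1-p_i$ otherwise. We start with $|T|$ words and end with one, so $w_1\cdots w_l=1/|T|$.

Put $q_i=\min(p_i,1-p_i)$. Since $p_i$ is determined by $u_1,\dots,u_{i-1}$,

$$\mathbf E(-\log_2w_i\mid u_1,\dots,u_{i-1})=h(q_i),\qquad \mathbf E(\sigma_ia_i\mid u_1,\dots,u_{i-1})=q_i.\tag{2}$$

The first equality is the definition of $h$. In the second, the left side is the integral of $\sigma_i$ over $0\le u_i<p_i$. This equals $p_i$ if $p_i\le\frac12$, and $\frac12-(p_i-\frac12)=1-p_i$ otherwise.

By (2), together with the concavity and monotonicity of $h$,

$$\frac1l\log_2|T|=\frac1l\sum_{i=1}^l\mathbf Eh(q_i)\le h\Big(\frac1l\sum_{i=1}^l\mathbf Eq_i\Big)=h\Big(\mathbf E\,\frac1l\sum_{i=1}^l\sigma_ia_i\Big)\le h(r(T)).\qquad\square$$

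**5. The entropy criterion.** As in [1], we now assume that the index is also measurable, and define the *entropy* by $H^S(l)=\mathbf E\log_2\Delta^S(x_1,\dots,x_l)$.

**Theorem 2.** *Let $\pi^{(l)}$, $\rho^{(l)}$ and $\Delta^S$ be measurable for every sample size. Then uniform convergence over $S$ holds if and only if*

$$\lim_{l\to\infty}\frac{H^S(l)}l=0.\tag{3}$$

*More precisely, for every $l\ge1$,*

$$\mathbf E\pi^{(l)}\le\sqrt{\frac{2\,(1+H^S(2l))}{l}},\tag{4}$$

$$\frac{H^S(l)}l\le h\Big(2\,\mathbf E\pi^{(l)}+\frac1{\sqrt l}\Big).\tag{5}$$

PROOF OF SUFFICIENCY. Lemma 1 and Jensen's inequality give

$$\lambda l\,\mathbf E_\sigma\rho_\sigma\le\ln\mathbf E_\sigma e^{\lambda l\rho_\sigma}\le1+\log_2\Delta^S(x,x')+\frac{\lambda^2l}2.$$

Integrating and using (1), we find

$$\mathbf E\pi^{(l)}\le\mathbf E\rho^{(l)}\le\frac{1+H^S(2l)}{\lambda l}+\frac\lambda2.$$

Minimizing over $\lambda>0$ yields (4). Thus (3) implies $\mathbf E\pi^{(l)}\to0$.

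PROOF OF NECESSITY. 1°. Fix $x$ and $\sigma$. For every $A\in S$,

$$\sum_i\sigma_i1_A(x_i)=\mathbf E'\sum_i\sigma_i\big(1_A(x_i)-1_A(x'_i)\big)+P_A\sum_i\sigma_i\le l\,\mathbf E'\rho_\sigma+\Big|\sum_i\sigma_i\Big|.$$

Take the maximum over $A$, divide by $l$ and average over $\sigma$. Since $\mathbf E_\sigma|\sum_i\sigma_i|\le\sqrt l$ by the Cauchy–Schwarz inequality, we get $r(T(x))\le\mathbf E_\sigma\mathbf E'\rho_\sigma+1/\sqrt l$. Hence, by Lemma 2,

$$\frac1l\log_2\Delta^S(x)\le h\Big(\mathbf E_\sigma\mathbf E'\rho_\sigma+\frac1{\sqrt l}\Big).\tag{6}$$

2°. Both sides of (6) are measurable in $x$. (Lemma 2 was applied at a fixed $x$, so its construction need not depend measurably on $x$.) Integrating (6) and using Jensen's inequality and (1), we obtain

$$\frac{H^S(l)}l\le h\Big(\mathbf E\rho^{(l)}+\frac1{\sqrt l}\Big)\le h\Big(2\,\mathbf E\pi^{(l)}+\frac1{\sqrt l}\Big).$$

This is (5). If $\mathbf E\pi^{(l)}\to0$, the right side tends to $h(0)=0$, and (3) follows. $\square$

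**6. On the size of the error when the criterion fails.** The criterion is now proved. It remains to recover the supplement, formula (29) of [1].

**Theorem 3.** *Under the assumptions of Theorem 2, suppose that $c=\limsup_{l\to\infty}H^S(l)/l>0$. Then, for every $\varepsilon>0$ with $h(2\varepsilon)<c$,*

$$\lim_{l\to\infty}\mathbf P(\pi^{(l)}>\varepsilon)=1.$$

PROOF. A relative frequency in a sample of size $l+1$ is the average of the relative frequencies in its $l+1$ subsamples of size $l$. By the triangle inequality, $\mathbf E\pi^{(l+1)}\le\mathbf E\pi^{(l)}$, so these expectations decrease to a limit $\gamma$. Inequality (5) gives $h(2\varepsilon)<c\le h(2\gamma)$, whence $\gamma>\varepsilon$.

Changing one point of the sample changes $\pi^{(l)}$ by at most $1/l$. By independence, each of the $l$ increments of the martingale $\mathbf E(\pi^{(l)}\mid x_1,\dots,x_i)$, $0\le i\le l$, is therefore at most $1/l$ in absolute value. The increments are orthogonal, so the variance of $\pi^{(l)}$ is at most $1/l$. Since $\mathbf E\pi^{(l)}\ge\gamma$, Chebyshev's inequality gives

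$$\mathbf P(\pi^{(l)}\le\varepsilon)\le\frac1{l(\gamma-\varepsilon)^2}\to0.\qquad\square$$

In [1] this conclusion is reached for $\varepsilon<q/7$, where $0<q<\frac14$ and $q\log_2(2e/q)<c$. For such $q$ we have $h(q)\le q\log_2(e/q)<c$, so Theorem 3 covers the larger range $0<\varepsilon\le q/2$.
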